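# A Short Analysis of Linear Time Local Search for Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Column Subset Selection (CSS) problem asks for $k$ columns $S$ of an $n\times d$ matrix $A$ with small residual error $\|A-SS^\dagger A\|_F^2$. Zou, Huang, Xu, Wang and Feng (NeurIPS 2024) state that adaptive sampling followed by $O(k^2\log k)$ single swaps gives a $53(k+1)$-approximation in expectation, in time $O(ndk^4\log k)$. We give a self-contained proof, about one page long, of a stronger guarantee: ratio $k+2$, with $O(k^2\log k)$ single swaps, in time $O(ndk^3\log k)$. Our swap discards a uniformly random column, whereas theirs is greedy. Some change is unavoidable, because we also show that the theorem is false for their algorithm. On an explicit family of matrices its ratio is $2^{\Omega(\sqrt k)}$ with probability tending to one, however long it runs.

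## 1 Introduction

A truncated singular value decomposition gives the best rank-$k$ approximation $A_k$ of a data matrix $A$, but its factors mix all the features. When the reduced data must remain interpretable, one keeps $k$ of the original columns instead.

**Definition 1.1.** *In the CSS problem, the input is $A\in\mathbb R^{n\times d}$ and an integer $1\le k\le d$, and the output is a matrix $S$ of exactly $k$ columns of $A$. A randomized algorithm has ratio $\rho$ if, for every input,*
$$\mathbb E\,\|A-SS^\dagger A\|_F^2\le\rho\,\|A-A_k\|_F^2 .$$

Volume sampling has ratio $k+1$, which is best possible [6], but the exact sampler of [10] takes $O(n^2dk)$ time. Adaptive sampling runs in linear time, meaning $O(nd\cdot\mathrm{poly}(k))$, and Deshpande and Vempala [7] bounded its ratio by $(k+1)!$.

Zou et al. [15] proposed to close this gap by local search. Their algorithm LSCSS perturbs $A$ to a matrix $A'$, starts from an adaptive sample, and attempts $O(k^2\log k)$ improving swaps. Their Theorem 3.9 asserts ratio $26(k+1)$ on $A'$, and their Lemma 3.10 converts this to a factor $53(k+1)$ against $\|A-A_k\|_F^2$. The argument uses seven lemmas, a matching between current and optimal columns, and a case analysis of "good" columns.

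### 1.1 Our Contribution

- We prove that adaptive sampling followed by $O(k^2\log k)$ single swaps has ratio $k+2$ and takes $O(ndk^3\log k)$ time, for every matrix (Theorem 3.3). The proof has two lemmas and uses only textbook linear algebra. It needs no perturbation, matching or case analysis.
- We do not prove the theorem for the swap rule of [15], and no such proof exists: Theorem 4.1 is a counterexample. It is independent of the proof of Theorem 3.3.

Table 1: Results for the CSS problem with exactly $k$ columns.

| References | Ratio | Method | Running Time |
|---|---|---|---|
| [7] | $(k+1)!$ | adaptive sampling | $O(ndk^2)$ |
| [10] | $k+1$ | volume sampling | $O(n^2dk)$ |
| [5] with [11] | $O(k)$ | randomized SVD, then pivoting | $O(ndk)$ |
| [15] | $53(k+1)$, refuted in Section 4 | local search, greedy swaps | $O(ndk^4\log k)$ |
| This paper | $k+2$ | local search, random swaps | $O(ndk^3\log k)$ |

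### 1.2 Related Work

Both of our lemmas are known statements, and we prove them in full. Lemma 3.1 is due to Deshpande, Rademacher, Vempala and Wang [6] and to Deshpande and Vempala [7].

Our swap is the Gibbs sampler, or down-up walk, for volume sampling. Anari, Oveis Gharan and Rezaei [3] proved rapid mixing of a related chain. The closest algorithm to ours is that of Oveis Gharan and Rezaei [13], who run this Gibbs sampler from a sequentially sampled start. The spectral gap in Lemma 3.2 is due to Anari, Liu, Oveis Gharan and Vinzant [1], and the optimal mixing time is in [2]. We obtain the gap by expanding the square of the Laplacian. This is the Bochner method, applied to such walks by Chen and Liu [4] and by Guo and Zhang [9]. For determinants, each cross term reduces to a sum of two squares.

Mixing in total variation does not by itself bound the expected error, since a rare solution can be arbitrarily bad. We handle this by returning the better of the first and last solutions, after which one Cauchy–Schwarz inequality suffices.

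If local search is not required, ratio $O(k)$ in linear time already follows from the randomized SVD [11] and adaptive randomized pivoting [5, 8]. That route is faster and also has a short analysis. It relies on a moment formula for Gaussian pseudoinverses and on computing an SVD, neither of which is needed here, and it gives no guarantee for swaps.

Our counterexample combines two phenomena with precedents. Madan et al. [12] found bad local optima for A-optimal design. Shah and Urschel [14] defeated randomized partial pivoting with a chain-like matrix that leaves one index behind at each step.

## 2 Preliminaries

For a tuple $I$ of indices in $[d]=\{1,\dots,d\}$, let $A_I$ be the matrix of the corresponding columns, and put
$$E^I=A-A_IA_I^\dagger A,\qquad f(I)=\|E^I\|_F^2,\qquad w(I)=\det(A_I^\top A_I).$$
The empty tuple has $E^I=A$ and $w(I)=1$. We write $E_{:p}$ for column $p$ of $E$. A function of tuples is *symmetric* if it ignores the order of the entries, as $f$ and $w$ do.

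Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $A^\top A$, and let $\tau_j=\sum_{i>j}\sigma_i^2=\|A-A_j\|_F^2$. We use three standard facts:
$$w(I,p)=w(I)\,\|E^I_{:p}\|^2, \tag{1}$$
$$f(i_1,\dots,i_j)\ge\tau_j, \tag{2}$$
$$Z_j:=\sum_{i_1<\dots<i_j}w(i_1,\dots,i_j)=\sum_{i_1<\dots<i_j}\sigma_{i_1}^2\cdots\sigma_{i_j}^2 . \tag{3}$$
The first says that volume is base times height. The second is the Eckart–Young theorem. The third computes a coefficient of the characteristic polynomial of $A^\top A$ in two ways. Running times count exact arithmetic operations.

## 3 Linear Time Local Search with Random Swaps

The algorithm has one primitive, which draws a column according to its squared distance from the span of given columns. Step 1 of Algorithm 1 is adaptive sampling, and steps 2–4 are the local search.

**Algorithm 1** RandomSwap

*Input:* a matrix $A$, an integer $k$, and a number of swaps $T$. *Output:* $k$ columns of $A$.

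1. Start with the empty tuple $I_0$, and append Sample$(I_0)$ to it $k$ times.
2. For $t=1,\dots,T$, do steps 3 and 4.
3. Choose $i\in[k]$ uniformly, and let $K$ be $I_{t-1}$ without its $i$-th entry.
4. Obtain $I_t$ by inserting Sample$(K)$ into $K$ at position $i$.
5. Return $S=A_I$, where $I$ is whichever of $I_0,I_T$ has the smaller error $f$.

**Algorithm 2** Sample$(K)$

1. Compute $E^K$, and return $p\in[d]$ with probability $\|E^K_{:p}\|^2/f(K)$.

A sampled column always lies outside the span of $A_K$. So if $\operatorname{rank}A\le k$, step 1 reaches error zero, and we stop there and pad with unused columns. From now on assume $\operatorname{rank}A>k$. Every $I_t$ then lies in $\Omega=\{I\in[d]^k:w(I)>0\}$.

We compare the algorithm with the volume sampling distribution
$$\mu(I)=\frac{w(I)}{k!\,Z_k},\qquad I\in\Omega .$$
The first lemma says that $\mu$ has small error and that the initial distribution is at most $k!$ times $\mu$. Both lemmas are proved in Appendix A.1.

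**Lemma 3.1.** *We have $\mathbb E_\mu f\le(k+1)\tau_k$, and $\Pr[I_0=I]\le k!\,\mu(I)$ for all $I\in\Omega$.*

Give functions on $\Omega$ the inner product $\langle g,g'\rangle=\mathbb E_\mu[gg']$ and its norm. Let $P_i$ be conditional expectation under $\mu$ given all entries except the $i$-th. It is an orthogonal projection. By (1), step 4 draws the $i$-th entry from exactly this conditional distribution. Hence, with $P=\frac1k\sum_iP_i$,
$$\mathbb E[g(I_T)\mid I_0]=(P^Tg)(I_0),$$
where $P^T$ is the $T$-th power of $P$. The second lemma says that the swaps quickly forget the start.

**Lemma 3.2.** *If $g$ is symmetric and $\mathbb E_\mu g=0$, then $\|P^Tg\|\le e^{-T/k}\|g\|$.*

**Theorem 3.3.** *For every $A\in\mathbb R^{n\times d}$ and $1\le k\le d$, Algorithm 1 with $T=\lceil k\ln((k+1)!)\rceil=O(k^2\log k)$ returns exactly $k$ columns $S$ with*
$$\mathbb E\,\|A-SS^\dagger A\|_F^2\le(k+2)\,\|A-A_k\|_F^2 .$$
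*It runs in time $O(ndk^3\log k)$.*

*Proof.* Fix $s\ge0$. Let $\chi$ be the indicator of $\{f>s\}$, and let $\beta=\mu(f>s)$. Both $\|\chi\|^2$ and $\|\chi-\beta\|^2$ are at most $\beta$. The output has error above $s$ exactly when $\chi(I_0)\chi(I_T)=1$. Write $P^T\chi=\beta+P^T(\chi-\beta)$. Then Lemma 3.1, Cauchy–Schwarz and Lemma 3.2 give
$$\mathbb E[\chi(I_0)\chi(I_T)]\le\beta+k!\,\big\langle\chi,\,|P^T(\chi-\beta)|\big\rangle\le\beta+k!\,e^{-T/k}\beta\le\frac{k+2}{k+1}\,\mu(f>s).$$
Integrating over $s$, the expected error is at most $\frac{k+2}{k+1}\,\mathbb E_\mu f\le(k+2)\tau_k$.

**Running Time Analysis.** Orthogonalizing at most $k$ columns and projecting $A$ on their span costs $O(ndk)$. The algorithm does this $k+T+2$ times. ∎

Theorem 3.3 meets every bound claimed in [15]. On their perturbed matrix $A'$ it gives ratio $k+2\le26(k+1)$, and on $A$ itself it gives $k+2\le53(k+1)$. Their greedy steps never increase the error. So their Theorem 3.9 also becomes true, with its swap rule and running time intact, if its initial solution is replaced by the output of Algorithm 1 on $A'$.

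## 4 A Hard Instance for Greedy Swaps

On a $d\times d$ matrix, LSCSS [15] has four stages.

1. Run adaptive sampling on $A$, obtaining $J$.
2. Set $A'=A+\alpha\,\mathrm{Id}$, where $\alpha=\big(f(J)/(52\,d\,(k+1)!)\big)^{1/2}$.
3. Run adaptive sampling on $A'$.
4. Repeatedly propose a column, and exchange it for one current column only if this lowers the error on $A'$.

The printed pseudocode does not reset the residual after stage 1. Read literally, it draws the first index of stage 3 using $E^J$. The next theorem, proved in Appendix A.2, holds with or without the reset.

**Theorem 4.1.** *For each integer $\ell\ge2$, let $d=2\ell(\ell+2)$ and $k=d-2$. There are matrices $A\in\mathbb R^{d\times d}$ for which the following hold with probability $1-o(1)$ as $\ell\to\infty$, for any number of iterations:*

- *the indices returned by LSCSS have error at least $0.62$, both on $A$ and on $A'$;*
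- *both $\|A-A_k\|_F^2$ and $\|A'-A'_k\|_F^2$ are at most $0.52\cdot4^{-\ell}$.*

The ratio therefore exceeds $4^\ell=2^{\Omega(\sqrt k)}$ for large $\ell$, contradicting Theorem 3.9 and Lemma 3.10 of [15]. One invalid step in that paper is its Lemma 3.3, which for a multiple of the identity matrix asserts $k/d\le k^2/d^2$. Theorem 4.1 concerns the worst case and does not bear on the experiments in [15].

## 5 Conclusion

Single swaps turn an adaptive sample into a $(k+2)$-approximation in linear time, provided that the outgoing column is random and the error may rise along the way. Accepting only improvements can leave the ratio superpolynomial in $k$. We leave open whether $O(k\log k)$ random swaps suffice for the same bound in expectation.

## A Appendix

### A.1 Missing Proofs

**Lemma 3.1.** *We have $\mathbb E_\mu f\le(k+1)\tau_k$, and $\Pr[I_0=I]\le k!\,\mu(I)$ for all $I\in\Omega$.*

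*Proof.* The largest of $j+1$ distinct indices exceeds $j$, so (3) gives $Z_{j+1}\le\tau_jZ_j$, where $Z_0=1$. By (1),
$$\mathbb E_\mu f=\frac{\sum_{I,p}w(I,p)}{k!\,Z_k}=\frac{(k+1)!\,Z_{k+1}}{k!\,Z_k}\le(k+1)\tau_k .$$
For $I=(i_1,\dots,i_k)$, (1) and (2) give
$$\Pr[I_0=I]=\frac{w(I)}{\prod_{j=0}^{k-1}f(i_1,\dots,i_j)}\le\frac{w(I)}{\tau_0\cdots\tau_{k-1}}\le\frac{w(I)}{Z_k}=k!\,\mu(I).\qquad∎$$

**Lemma 3.2.** *If $g$ is symmetric and $\mathbb E_\mu g=0$, then $\|P^Tg\|\le e^{-T/k}\|g\|$.*

*Proof.* Let $Q_i=\mathrm{Id}-P_i$. We first show that $\langle Q_ig,Q_jg\rangle\ge0$ for every symmetric $g$ and $i\ne j$.

Condition on the entries $K$ outside positions $i,j$, and write $e_x=E^K_{:x}$. By (1), the remaining entries $(x,y)$ have probability $c\,\big(\|e_x\|^2\|e_y\|^2-(e_x^\top e_y)^2\big)$ for some $c>0$. By symmetry, $P_jg=h(x)$ and $P_ig=h(y)$ for a single function $h$. Adding a constant to $g$ adds it to $h$ and leaves $Q_ig$ and $Q_jg$ unchanged. We may thus assume $\sum_xh(x)\|e_x\|^2=0$, summing over the values of $x$ that can occur. Then
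$$\mathbb E[h(x)h(y)]=-c\,\Big\|\sum_xh(x)\,e_xe_x^\top\Big\|_F^2\le0 .$$
Since $\mathbb E[g\,h(x)]=\mathbb E[h(x)^2]$, and likewise for $y$, expanding both sides shows that
$$\mathbb E\big[(g-h(x))(g-h(y))\big]=\mathbb E\big[(g-h(x)-h(y))^2\big]-\mathbb E[h(x)h(y)]\ge0 .$$
Averaging over $K$ proves the claim.

The self-adjoint operator $L=\sum_iQ_i$ preserves symmetric functions and has eigenvalues in $[0,k]$. For symmetric $g$, the claim gives
$$\|Lg\|^2\ge\sum_i\|Q_ig\|^2=\langle g,Lg\rangle .$$
So each eigenvalue of $L$ on symmetric functions is $0$ or at least $1$.

If $Lg=0$, then every $Q_ig=0$, so $g$ is unchanged by single swaps within $\Omega$. By the Steinitz exchange lemma, such swaps connect any two linearly independent sets of $k$ columns. Hence $g$ is constant. On symmetric functions of mean zero, $P=\mathrm{Id}-L/k$ therefore has all its eigenvalues in $[0,1-1/k]$. ∎

### A.2 Proof of Theorem 4.1

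**The matrix.** Let $u_\pm=(2,\pm1)^\top$ and $v_\pm=(8,\pm1)^\top$. Form a list $b_1,\dots,b_d\in\mathbb R^2$ of $\ell+2$ blocks, each consisting of one pair of vectors repeated $\ell$ times. In order, the pairs are
$$(2^\ell v_+,2^\ell v_-),\quad(2^{\ell-1}v_+,2^{\ell-1}v_-),\quad\dots,\quad(v_+,v_-),\quad(u_+,u_-).$$
With $B=[b_1\cdots b_d]$, put
$$H=B^\top B+\operatorname{diag}(\varepsilon^d,\varepsilon^{d-1},\dots,\varepsilon),\qquad A=H^{-1/2},$$
where $\varepsilon\in(0,1)$ will be chosen small in terms of $\ell$.

We describe a selection $I$ by the set $C$ of unselected indices. Jacobi's complementary minor identity, followed by expansion in the diagonal summand of $H$, gives
$$w(I)\det H=\det H_{CC}=\sum_{R\subseteq C,\ |R|\le2}\det(B_R^\top B_R)\prod_{i\in C\setminus R}\varepsilon^{d+1-i}. \tag{4}$$
Call a solution *trapped* if its two unselected indices carry $u_+$ and $u_-$.

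**Trapped solutions are poor, and improving swaps cannot leave them.** For $C=\{i,j\}$, (1) and (4) give
$$f(I)=\frac{H_{ii}+H_{jj}}{\det H_{CC}}\ \longrightarrow\ \frac{\|b_i\|^2+\|b_j\|^2}{\det(b_i,b_j)^2}\qquad(\varepsilon\to0),$$
with limit $+\infty$ for parallel vectors. We need three cases.

- For a trapped solution, the limit is $10/16=0.625$.
- A swap from a trapped to an untrapped solution leaves either two equal vectors, or some $u\in\{u_\pm\}$ and a multiple of some $v\in\{v_\pm\}$. Since $|\det(u,v)|\le10$ and $\|v\|^2=65$, the limit is at least $0.65$.
- For $C=\{1,2\}$, the limit is $\frac{130}{256}\,4^{-\ell}<0.51\cdot4^{-\ell}$.

**Adaptive sampling ends trapped.** Suppose that $|C|\ge3$ and that the two smallest indices of $C$ carry nonparallel vectors, as they do initially. Let $F$ consist of the three smallest indices of $C$. By (1), the next index $p$ is drawn with probability proportional to $w(I,p)$. Expand these weights by (4). The lowest power of $\varepsilon$ occurs exactly when $R\cup\{p\}=F$, and at least one such term is nonzero.

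As $\varepsilon\to0$, adaptive sampling therefore converges to the following process. Hold two nonparallel vectors, initially $b_1,b_2$, and read the next vector in the list. Among these three, keep a pair with probability proportional to its squared determinant, and select the index of the third. The final held pair is the unselected one.

The first block ends with its own pair held. Suppose a later block, with pair $(y_+,y_-)$, begins with the preceding block's pair held. The nonzero squared determinants among these four vectors lie within a factor $16$ of each other. Indeed, they are $16,36,100,256$ for the last block, and proportional to $1,4,16$ for the others. So at each step, each available nonparallel pair is kept with probability at least $1/33$.

The vector $y_+$ is nonparallel to at least one held vector. Reading $y_+$ and then $y_-$ thus leaves $\{y_+,y_-\}$ held with probability at least $33^{-2}$, whatever happened earlier in the block. Copies of these two vectors are then held until the block ends, because a parallel pair is never kept. The process therefore fails to end trapped with probability at most
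$$(\ell+1)(1-33^{-2})^{\ell-1}=o(1).$$
With the exponent $\ell-1$, this bound also holds if one index of the last block is selected in advance.

There are finitely many selections and sampling sequences. We can therefore fix $\varepsilon$ so small that all of the following hold on $A$:

- each of these failure probabilities is within $1/\ell$ of its limit;
- trapped solutions have error in $[0.62,0.63]$;
- untrapped solutions one swap away from a trapped one have error at least $0.64$;
- the solution with $C=\{1,2\}$ has error at most $0.51\cdot4^{-\ell}$.

**The perturbation does not help.** Stage 1 ends trapped with probability $1-o(1)$. Condition on any such outcome $J$. Then $\alpha^2\le1/(d\,(k+1)!)$, while $\|A^{-1}\|_2^2\le\operatorname{tr}H\le66\cdot4^\ell d$. So $\eta=\alpha\|A^{-1}\|_2$ satisfies $\eta^2\le66\cdot4^\ell/(k+1)!$, and $k\eta=o(1)$.

We have $A'=(\mathrm{Id}+\alpha A^{-1})A$. Since $A$ is positive definite, the first factor multiplies the length of every vector by a number in $[1,1+\eta]$. The same is then true of the distance from any column to the span of any others. Passing from $A$ to $A'$ thus multiplies every error by a number in $[1,(1+\eta)^2]$. It multiplies the probability of any sequence of at most $k$ adaptive draws by at least $(1+\eta)^{-2k}=1-o(1)$.

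It follows that stage 3 ends trapped with probability $1-o(1)$. This includes the reading without a reset, since the nonzero columns of $E^J$ have indices in the last block.

For large $\ell$ we have $(1+\eta)^2\le1.01$. As $1.01\cdot0.63<0.64$, stage 4 never leaves the trapped solutions. The output then has error at least $0.62$ on both matrices. Finally, the solution with $C=\{1,2\}$ has error at most $0.52\cdot4^{-\ell}$ on both, and by (2) this bounds both optimal rank-$k$ errors. ∎
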